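# The price of heteroskedasticity in the Gaussian instrumental variable model with dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crommen, Beyhum and Van Keilegom estimate a causal effect, and the correlation between the survival and censoring errors, at rate $n^{-1/2}$ in a bivariate Gaussian model with a constant covariance matrix. We study how far this constancy can be relaxed. Conditional normality is kept, and the regressors are bounded, with $d\ge1$ continuous components that have a bounded density. The conditional means and covariance matrix are unknown functions with values in a compact set on which $\rho\sigma_C\neq\sigma_T$. If these functions are Hölder of any order $s\in(0,1]$, the minimax error for the causal effect lies between $n^{-1/2}e^{cd/s}$ and $n^{-1/2}e^{Kd/s}$, up to factors depending on the design. If arbitrary oscillations of a small size $\eta$ are also allowed, the rate exponent falls below $1/2$ by an amount of exact order $1/\log(1/\eta)$. The correlation, although identified, then has no uniformly consistent estimator. The upper bounds need no model for the control function, and the lower bounds hold without any confounding. We also show that the condition $\rho\sigma_C\ne\sigma_T$ cannot be removed.

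**Keywords**: dependent censoring, instrumental variable, heteroskedasticity, minimax lower bound, higher-order orthogonality.

## 1 Introduction

Suppose that a log survival time $T$ depends linearly on covariates $X$ and on a confounded treatment $Z$, and that an instrument $\tilde W$ is available. Without censoring, two-stage least squares estimates the effect $\alpha_T$ of $Z$ at rate $n^{-1/2}$ under any bounded heteroskedasticity. Now let $T$ be censored by a time $C$ that depends on it. Crommen, Beyhum and Van Keilegom (2024), henceforth CBV, recover the rate $n^{-1/2}$ by combining a parametric control function with bivariate Gaussian errors. Their two error variances and their correlation $\rho$ are the same for all individuals. This is restrictive, because the spread of a duration and the reasons for leaving a study may both vary across a population.

Identification does not require the restriction. The law of the minimum and the censoring indicator determines all five parameters of a nonsingular bivariate normal law (Basu and Ghosh, 1978), and this can be applied at each value of the regressors. We show that estimation does require some form of it.

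Let the five parameters be functions of bounded regressors with $d$ continuous components. Let these functions be Hölder of order $s$, up to an additional oscillation of small size $\eta\ge0$. Under the compactness and nondegeneracy conditions of Section 2, the minimax error $\mathcal R_n$ for $\alpha_T$ satisfies
$$
M^{-1}\frac{e^{ck_n}}{\sqrt n}\le \mathcal R_n\le M\frac{e^{Kk_n}}{\sqrt n},\qquad k_n=\max\Big\{\frac ds,\ \frac{\log n}{\log(1/\eta)}\Big\}, \tag{1}
$$
for large $n$. The constants do not depend on $s$ or $\eta$, and $k_n=d/s$ when $\eta=0$. Any positive smoothness therefore preserves the parametric rate, at a cost exponential in $d/s$. Any fixed amount of unstructured heteroskedasticity destroys it. The association between $T$ and $C$ is more fragile: it is not root-$n$ estimable uniformly when $s<d/12$, and not uniformly consistently estimable when $\eta>0$.

### 1.1 Approach

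For the upper bound, we replace $T$ by a synthetic response built from a preliminary estimate of the conditional law. If that estimate has error $\zeta$, the response of order $k$ has bias at most $(K\zeta)^k$ and second moment at most $e^{Kk}$. The construction rests on a quantitative form of the fact that the Mills ratio is not a rational function. Ordinary two-stage least squares is then applied to the synthetic responses.

For the lower bounds, a rapidly varying covariance function acts like a covariance matrix drawn afresh for each individual. Such mixing leaves the latent errors centrally symmetric, so it cannot imitate a shift of $T$ in uncensored data. We show that after censoring it can, with a relative error exponentially small in the number of derivatives used. A change in the association can be hidden exactly.

### 1.2 Related literature

The first related literature concerns dependent censoring. CBV extend the Gaussian model of Deresa and Van Keilegom (2020) to confounded treatments. Rutten et al. (2024) add power transformations, in part to make constant variances plausible, and Crommen et al. (2025) treat a proportional hazards model for compliers. D'Haen et al. (2024) and Delhelle et al. (2026) let scale or copula parameters depend on covariates parametrically. Khan and Tamer (2009) allow general heteroskedasticity under a support condition that excludes Gaussian censoring times, while Willems et al. (2025) leave the censoring unspecified and obtain bounds. We know of no minimax result in this literature for an unknown covariance function.

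The closest model appears in work on sample selection. Donald (1995) studies conditionally normal errors with heteroskedasticity of unknown form, and Chen and Khan (2003) allow unknown scale functions without normality. Both rely on smooth nuisance functions. Our question is what happens when the smoothness is arbitrarily low or absent.

Lastly, our methods draw on the theory of functional estimation. For many nonlinear functionals the parametric rate is lost below smoothness $d/4$ (Birgé and Massart, 1995; Robins et al., 2009). Identified parameters may also admit no uniformly consistent estimator (Ritov and Bickel, 1990; Robins and Ritov, 1997). Mackey et al. (2018) showed that higher-order orthogonal moments tolerate slow preliminary estimates. Bonhomme et al. (2024), following Waterman and Lindsay (1996), construct such moments in likelihood models by projecting on derivatives of the density. Their Theorem 1 assumes that these derivatives are linearly independent, which fails here.

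Our estimator combines that principle with synthetic responses in the spirit of Koul et al. (1981). The lower bounds use mixtures with prescribed moments, as in Lepski et al. (1999), and treat a rough function as noise, as in Wang et al. (2008). The contribution is to show that corrections of every order exist for $\alpha_T$ under dependent censoring, that their cost grows exponentially, that no estimator avoids this cost, and that the association behaves differently.

### 1.3 Outline

Section 2 introduces the model. Section 3 gives the estimator and states the three theorems. Appendix A contains the technical lemmas and Appendix B the proofs of the theorems.

## 2 The model

### 2.1 Model specification

Let $T$ and $C$ be the log survival and log censoring times. Write $X=(1,\tilde X^\top)^\top$, $W=(X^\top,\tilde W)^\top$, $R=(X^\top,Z)^\top$ and $U=(\tilde X^\top,\tilde W,Z)^\top$. We observe $n$ independent copies of $(Y,\Delta,U)$, where $Y=\min\{T,C\}$ and $\Delta=\mathbb 1(T\le C)$. With $\theta=(\beta_T^\top,\alpha_T)^\top$, the structural equation is
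$$
T=R^\top\theta+u_T,\qquad \mathbb E[Wu_T]=0. \tag{2}
$$
The law $G$ of $U$ is fixed throughout, and we assume the following.

- **(A1)** Up to the order of its coordinates, $U$ takes values in $[0,1]^d\times\mathcal F$, where $d\geq1$ and $\mathcal F$ is finite. The continuous part of $U$ has a bounded density, and $\Gamma=\mathbb E[WR^\top]$ is nonsingular.
- **(A2)** Given $U=u$, the pair $(T,C)$ is normal with means $\mu_T(u),\mu_C(u)$ and covariance matrix $\Sigma(u)$. The vector $\vartheta(u)\in\mathbb R^5$ of the means and the distinct entries of $\Sigma(u)$ lies in a known compact set $\Theta$. This set has nonempty interior, and $\Sigma$ is positive definite on it.
- **(A3)** For given $H>0$, $s\in(0,1]$ and $\eta\ge0$, we have $\|\vartheta(u)-\vartheta(u')\|\le H\|u-u'\|^s+\eta$ for all $u,u'$.

Let $\mathcal P(s,\eta)$ be the set of laws satisfying (2) and (A1)–(A3). Write $\sigma_T,\sigma_C,\rho$ for the standard deviations and correlation of $\Sigma$. The upper bound needs one more condition.

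- **(A4)** The quantity $\pi=1-\rho\sigma_C/\sigma_T$ does not vanish on $\Theta$.

The equality $\pi=0$ means that $T$ and $C-T$ are conditionally independent. It is one of the boundary cases in the identification proof of CBV, where it does no harm. Here it changes the rate. For orientation, the estimates in their job training application give $\pi\approx1.08$, and their simulation design has $\pi\approx0.045$.

### 2.2 Control function

The control function is $\mathbb E[u_T\mid U]=\mu_T(U)-R^\top\theta$. We give it no parametric form, and we specify neither a first-stage equation nor a linear equation for $C$. The linear, probit and logit control functions of CBV are Lipschitz on bounded sets and orthogonal to $W$. Under (A1), the corresponding models thus belong to $\mathcal P(1,0)$ for suitable $\Theta$ and $H$.

The lower bounds are proved on the subset $\mathcal P_0(s,\eta)\subset\mathcal P(s,\eta)$ in which $\mu_T$ and $\mu_C$ are linear in $R$. This is the model of CBV without confounding, changed only by letting $\Sigma$ vary.

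### 2.3 Useful distributions and definitions

Given $U$, the sub-density of an uncensored observation is
$$
f_\xi(y)=\frac1\sigma\,\phi\Big(\frac{y-\mu}\sigma\Big)\Phi\Big(a+b\,\frac{y-\mu}{\sigma}\Big),\qquad \xi=(\mu,\sigma,a,b),
$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function, and
$$
\mu=\mu_T,\qquad\sigma=\sigma_T,\qquad a=\frac{\mu_C-\mu_T}{\sigma_C\sqrt{1-\rho^2}},\qquad b=\frac{-\pi\sigma_T}{\sigma_C\sqrt{1-\rho^2}}.
$$
Let $F_\xi$ be the associated sub-distribution function and $\Xi$ the image of $\Theta$ under $\vartheta\mapsto\xi$. Under (A4), $|b|$ is bounded away from zero on the compact set $\Xi$.

We measure association by $\bar\rho=\operatorname{Corr}\{T-\mu_T(U),\,C-\mu_C(U)\}$, which is the parameter $\rho$ of CBV when $\Sigma$ is constant. The minimax error of a real parameter $\psi$ over a class $\mathcal P$ is
$$
\mathcal R_n(\psi,\mathcal P)=\inf\Big\{r>0:\ \text{some estimator }\hat\psi\text{ has }\sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat\psi-\psi|>r)\le\tfrac1{10}\Big\}.
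$$

The positive constants $c$ and $K$ depend only on $\Theta$, while $M$ may also depend on $G$. They can change from line to line. The number $\eta_0\in(0,1/10]$ is sufficiently small and depends only on $\Theta$. "For large $n$" refers to a threshold that may depend on $\Theta,G,s,H$, but not on $\eta\in[0,\eta_0]$.

## 3 Estimation and lower bounds

### 3.1 Estimation of the model parameters

Assume (A4). For $k\ge1$ let $I=[-L_0\sqrt k,L_0\sqrt k]$, with $L_0$ given by Lemma 1. Let $\mathcal V_k(a,b)\subset L^2(I)$ be spanned by
$$
x^j\phi(x)\Phi(a+bx)\quad\text{and}\quad x^j\phi(x)\phi(a+bx),\qquad 0\le j\le2k.
$$
These functions are linearly independent by Lemma 1. Hence there is a unique $g=g_k(\cdot\,;a,b)\in\mathcal V_k(a,b)$ such that, for $0\le j\le 2k$,
$$
\int_I g(x)x^j\phi(x)\Phi(a+bx)\,dx=\int_{\mathbb R}x^{j+1}\phi(x)\,dx,\qquad\int_I g(x)x^j\phi(x)\phi(a+bx)\,dx=0. \tag{3}
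$$
Set $g=0$ outside $I$, and define the synthetic response
$$
T_k(\xi)=\mu+\sigma\Delta\,g_k\Big(\frac{Y-\mu}\sigma;a,b\Big).
$$

The first step uses half of the sample. Divide $[0,1]^d$ into equal cubes of side $1/\lceil n^{1/(4d)}\rceil$, and call the product of a cube and a point of $\mathcal F$ a cell. In each cell, choose $\xi\in\Xi$ to minimize the supremum distance between $F_\xi$ and the empirical sub-distribution function of the uncensored observations in that cell. The choice is arbitrary in an empty cell. This defines a piecewise constant function $\hat\xi(u)$.

The second step uses the other half. With $T_i^*$ the response $T_k(\hat\xi(U_i))$ of individual $i$, put
$$
\hat\theta=\Big(\sum_iW_iR_i^\top\Big)^{-1}\sum_iW_iT_i^*,
$$
and set $\hat\theta=0$ if the matrix is singular.

### 3.2 Rate of convergence and asymptotic normality

**Theorem 1.** *Suppose that (A4) holds, and take $k=\lceil40k_n\rceil$ with $k_n$ as in (1). For large $n$ and all $\eta\in[0,\eta_0]$,*
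$$
\sup_{\mathbb P\in\mathcal P(s,\eta)}\mathbb P\big(\|\hat\theta-\theta\|>Mn^{-1/2}e^{Kk_n}\big)\le\tfrac1{10}.
$$
*If $\eta=0$, then under each law in $\mathcal P(s,0)$,*
$$
\sqrt{n/2}\,(\hat\theta-\theta)\xrightarrow{d}N\Big(0,\ \Gamma^{-1}\,\mathbb E\big[WW^\top\{T_k(\xi(U))-R^\top\theta\}^2\big](\Gamma^{-1})^\top\Big).
$$

The limiting covariance has the usual sandwich form, with no term for the first step. The choice of $k$ uses $s$ and $\eta$, so the estimator is not adaptive.

### 3.3 A matching lower bound

**Theorem 2.** *For large $n$ and all $\eta\in[0,\eta_0]$, whether or not (A4) holds,*
$$
\mathcal R_n\big(\alpha_T,\mathcal P_0(s,\eta)\big)\ge M^{-1}n^{-1/2}e^{ck_n}.
$$

In the proof, every regression coefficient other than $\alpha_T$ is held fixed. Under (A4), Theorems 1 and 2 give (1) for both $\mathcal P_0(s,\eta)$ and $\mathcal P(s,\eta)$. Once $\Sigma$ varies, leaving the control function and the mean of $C$ unspecified changes only the constants in (1). In particular, under (A4):

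1. If $\eta=0$, then $\sqrt n\,\mathcal R_n$ eventually lies between $M^{-1}e^{cd/s}$ and $Me^{Kd/s}$.
2. If $\eta\in(0,\eta_0]$ is fixed, then $\mathcal R_n$ eventually lies between $M^{-1}n^{-1/2+c/\log(1/\eta)}$ and $Mn^{-1/2+K/\log(1/\eta)}$.
3. If $\eta=\eta_n\le\eta_0$, then $\mathcal R_n=O(n^{-1/2})$ if and only if $\eta_n=O(n^{-\epsilon})$ for some $\epsilon>0$.

### 3.4 The association parameter and the degenerate case

Theorem 1 extends neither to $\bar\rho$ nor to parameter sets with $\pi=0$ in their interior. Let
$$
\zeta_n=\max\big\{\eta/10,\ n^{-2s/d}(\log n)^{-2}\big\}.
$$

**Theorem 3.** *The following hold for large $n$ and all $\eta\in[0,\eta_0]$.*

*(a) If $\zeta_n\ge n^{-1/6}$, then $\mathcal R_n(\bar\rho,\mathcal P_0(s,\eta))\ge c\,\zeta_n^3$, whether or not (A4) holds.*

*(b) If $\pi=0$ at an interior point of $\Theta$, then $\mathcal R_n(\alpha_T,\mathcal P_0(s,\eta))\ge M^{-1}\min\{\zeta_n^3,\,n^{-3/8}\}$.*

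Both bounds exceed $n^{-1/2}$ by a power of $n$ when $s<d/12$. For fixed $\eta>0$, part (a) gives an error of at least $c\eta^3$, however large the sample. Under (A4), the causal effect is then still estimable at a polynomial rate, although the strength of the dependent censoring is not uniformly estimable at any rate.

## Future research

We have not determined the sharp constant in the exponent of (1), and the threshold $d/12$ is only sufficient for the failure of the parametric rate. It is also open whether $\alpha_T$ remains uniformly consistently estimable when $\eta$ is large. The tuning constants of Section 3.1 were chosen to keep the proofs short. We have not studied the estimator in finite samples, where a data-driven choice of $k$ would be needed.

## Appendix A: Technical lemmas

Lemmas 1–3 assume (A4) and are used for Theorem 1. Lemmas 4–6 do not assume it and are used for Theorems 2 and 3.

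### A.1 Lemmas for the upper bound

Write $\|\cdot\|_J$ for the norm of $L^2(J)$. The Legendre polynomial of degree $j$ has modulus at most $(1+2|x|)^j$ on $\mathbb C$. Expanding in these polynomials shows that, for a polynomial $P$ of degree at most $2k$ and an interval $J$ with midpoint $x_J$,
$$
|P(x)|\le 75^k\max\{1,|x-x_J|/|J|\}^{2k}\,|J|^{-1/2}\|P\|_J. \tag{4}
$$

**Lemma 1.** *Let $m(x)=\Phi(a+bx)/\phi(a+bx)$. There is $L_0\ge1$, depending only on $\Theta$, such that $\|P\|_I\le\|Pm+Q\|_I$ for all $k\geq1$, all $\xi\in\Xi$ and all polynomials $P,Q$ of degree at most $2k$.*

*Proof.* By reflection, assume $b>0$. Put $L=L_0\sqrt k$, $I_-=[-L,-L/2]$, $I_+=[L/2,L]$ and $S=Pm+Q$. By (4), $\|\cdot\|_I\le K_0^k\|\cdot\|_{I_\pm}$ on polynomials of degree at most $2k$. Here $K_0\geq1$ is absolute, and in particular does not depend on $L_0$.

Take $L_0$ so large that $|a|\le bL/4$. Then $m\le2$ on $I_-$ and $m\ge e^{b^2L^2/32}$ on $I_+$. The first bound gives $\|Q\|_I\le K_0^k(\|S\|_I+2\|P\|_I)$. The second gives
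$$
\|P\|_I\le K_0^ke^{-b^2L^2/32}(\|S\|_I+\|Q\|_I)\le2K_0^{2k}e^{-b^2L_0^2k/32}(\|S\|_I+\|P\|_I).
$$
For large $L_0$, the factor in front of the last bracket is at most $1/2$ for all $k\ge1$. ∎

**Lemma 2.** *Let $(Y,\Delta)$ have uncensored sub-density $f_\xi$, and let $\xi,\tilde\xi\in\Xi$. Then $\mathbb E[T_k(\tilde\xi)^2]\le e^{Kk}$. If $\|\xi-\tilde\xi\|\le\zeta\le c$, then $|\mathbb E[T_k(\tilde\xi)]-\mu|\le(K\zeta)^k$.*

*Proof.* Put $\ell(x)=\tilde a+\tilde bx$ and $g=g_k(\cdot\,;\tilde a,\tilde b)$. For $v=\phi\cdot\{P\Phi(\ell)+Q\phi(\ell)\}\in\mathcal V_k(\tilde a,\tilde b)$, (3) says that
$$
\int_Igv=\int_{\mathbb R}xP(x)\phi(x)\,dx. \tag{5}
$$
By (4) and the Gaussian moment formula, the right side has modulus at most $e^{Kk}\|P\|_I$. Since $\phi(x)\phi(\ell(x))\ge e^{-Kk}$ on $I$, Lemma 1 gives $\|P\|_I\le e^{Kk}\|v\|_I$. Taking $v=g$ yields $\|g\|_I\le e^{Kk}$. As $f_\xi$ is uniformly bounded, the first claim follows.

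The uncensored sub-density of $(Y-\tilde\mu)/\tilde\sigma$ is $f=\phi\, E\,\Phi(\ell+\epsilon)$. Here $\phi E$ is the normal density with mean $(\mu-\tilde\mu)/\tilde\sigma$ and standard deviation $\sigma/\tilde\sigma$, and $\epsilon$ is an affine function with coefficients bounded by $K\zeta$. Thus
$$
f=\phi\cdot\{E\,\Phi(\ell)+EJ\,\phi(\ell)\},\qquad J(x)=\int_0^{\epsilon(x)}e^{-\ell(x)t-t^2/2}\,dt.
$$
The entire functions $E$ and $EJ$ have modulus at most $K\exp(K\zeta|x|^2)$ on $\mathbb C$. Cauchy's inequality on the circle of radius $\sqrt{j/\zeta}$ bounds their $j$-th Taylor coefficients by $(K\zeta/j)^{j/2}$ for $j\ge1$.

Let $P$ and $Q$ be their Taylor polynomials of degree $2k$, and let $v$ be the corresponding element of $\mathcal V_k$. Sum the terms with $j>2k$, using $|x|\le L_0\sqrt k$ on $I$ and $\int|x|^{j+1}\phi\le (Kj)^{j/2}$ on $\mathbb R$. For small $\zeta$ this gives
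$$
\|f-v\|_I\le(K\zeta)^k,\qquad\Big|\int_{\mathbb R}x(E-P)\phi\Big|\le(K\zeta)^k.
$$
Together with (5) and the bound on $\|g\|_I$, we obtain $|\int gf-(\mu-\tilde\mu)/\tilde\sigma|\le(K\zeta)^k$. ∎

**Lemma 3.** *For $\xi,\xi'\in\Xi$, we have $\|\xi-\xi'\|\le K\sup_y|F_\xi(y)-F_{\xi'}(y)|$.*

*Proof.* The ratio $-2y^{-2}\log f_\xi(y)$ tends to $\sigma^{-2}$ as $by\to+\infty$, and to $(1+b^2)\sigma^{-2}$ as $by\to-\infty$. Hence $f_\xi$ determines $\sigma$ and $b$, including the sign of $b$. On the first side, $f_\xi$ is asymptotic to the $N(\mu,\sigma^2)$ density, which determines $\mu$ and then $a$. So $\xi\mapsto F_\xi$ is injective.

If the inequality failed, compactness and injectivity would produce $\xi\in\Xi$ and a unit vector $v$ with $v^\top\nabla_\xi F_\xi\equiv0$. Differentiating in $y$ and putting $x=(y-\mu)/\sigma$ gives
$$
\{v_\mu x+v_\sigma(x^2-1)\}\,m(x)+Q(x)\equiv0
$$
for a polynomial $Q$. On one side $m$ grows faster than any polynomial, so $v_\mu=v_\sigma=0$. Then $Q$ is a nonzero multiple of $v_a+v_bx$, which forces $v=0$, a contradiction. ∎

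### A.2 Lemmas for the lower bounds

Fix an interior point of $\Theta$ with means $(\mu_0,\mu_0+\delta)$, where $\delta\ne0$, and covariance matrix $\Sigma_0$. For small $\zeta>0$ and $t\in[-1,1]^3$, let $q_t$ be the centered normal density with covariance matrix
$$
\Sigma_t=\Sigma_0+\zeta\begin{pmatrix}t_1&t_2\\t_2&t_3\end{pmatrix}.
$$
The symbol $dt$ denotes the uniform probability measure on this cube.

If $e=(T-\mu_0,\,C-\mu_0-\delta)$ has density $\psi$, then $(Y-\mu_0,\Delta)$ has density $\mathcal O\psi$, where
$$
\mathcal O\psi(y,1)=\int_{y-\delta}^\infty\psi(y,e_2)\,de_2,\qquad\mathcal O\psi(y,0)=\int_y^\infty\psi(e_1,y-\delta)\,de_1.
$$
We apply $\mathcal O$ to signed functions as well, and write its values as pairs in this order. For a Schwartz function $\Psi$,
$$
\mathcal O(\partial_1\partial_2\Psi)(y)=-\nabla\Psi(y,y-\delta). \tag{6}
$$
Put $\|\psi\|_q^2=\int\psi^2/q$. The Cauchy–Schwarz inequality gives
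$$
\|\mathcal O\psi\|_{\mathcal Oq}\le\|\psi\|_q,\qquad\Big\|\int g_t\,dt\Big\|_{\int f_t\,dt}\le\sup_t\|g_t\|_{f_t}. \tag{7}
$$
Finally, conditioning on $D=e_2-e_1$ writes every centered nonsingular normal density as
$$
q(e)=\tau^{1/2}\phi(\tau^{1/2}D)\,\omega^{-1}\phi(e_1/\omega-\beta D). \tag{8}
$$
The parameters $(\tau,\beta,\omega)$ are smooth coordinates on the positive definite matrices, and $\beta=-\pi\sigma_T^2\tau/\omega$.

The next lemma shows that, after censoring, an even perturbation can imitate the odd function $\partial_1q$.

**Lemma 4.** *Let $q=q_t$ and $k\ge3$. There is a function $\psi$, continuous in $t$, such that $\psi/q$ is an even polynomial of degree at most $2k$ and*
$$
\int\psi=0,\qquad\|\psi\|_q\le e^{Kk},\qquad\|\mathcal O(\partial_1q-\psi)\|_{\mathcal Oq}\le Ke^{-ck}.
$$
*If $k=3$ and $|\beta|\le c$, one can choose $\psi$ so that the last bound is $K|\beta|$.*

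*Proof.* Put $f(y)=\mathcal Oq(y,1)$, $\bar q(y)=q(y,y-\delta)$ and $N=2k-6$. Direct differentiation gives
$$
\mathcal O(\partial_1q)=(f'+\bar q,\,-\bar q). \tag{9}
$$

*Step 1: approximating $f$ by a polynomial multiple of $\bar q$.* Let $p$ be the $N(\delta,1/\tau)$ density and $x=y/\omega+\beta\delta$. By (8),
$$
f(y)=\omega^{-1}\int_0^\infty p(v)\phi(x-\beta v)\,dv,\qquad\bar q(y)=\omega^{-1}p(0)\phi(x).
$$
Restricting the integral to $v\le1/(1+|x|)$ shows that $f(y)\ge c\phi(x)/(1+|x|)$. Let $\mathrm{He}_j$ denote the Hermite polynomials. They satisfy $(\mathrm{He}_j\phi)'=-\mathrm{He}_{j+1}\phi$ and $\int(1+x^2)\mathrm{He}_j^2\phi=(2j+2)\,j!$. Therefore
$$
\|(\mathrm{He}_j\phi)'/j!\|_f\le K(j+2)/\sqrt{j!}. \tag{10}
$$
Recall that $\phi(x-\beta v)=\phi(x)\sum_j(\beta v)^j\mathrm{He}_j(x)/j!$. Choose $c_0>0$ with $\beta^2c_0^2\le e^{-3}$ for all $t$, and define
$$
A(y)=\frac1{p(0)}\sum_{j\le N}\frac{\mathrm{He}_j(x)}{j!}\int_0^{c_0\sqrt N}p(v)(\beta v)^j\,dv.
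$$

The function $(f-A\bar q)'$ has two parts. The first comes from $v>c_0\sqrt N$. By Cauchy–Schwarz and $\int\phi'^2/\phi=1$, its squared norm $\|\cdot\|_f^2$ is at most $K\int_{c_0\sqrt N}^\infty p\le Ke^{-cN}$. The second comes from $v\le c_0\sqrt N$ and $j>N$. In this range $|\beta v|^j/\sqrt{j!}\le e^{-j}$, so (10) bounds its norm by $K\sum_{j>N}(j+2)e^{-j}$. Hence
$$
\|(f-A\bar q)'\|_f\le Ke^{-ck}. \tag{11}
$$
The generating function also gives $\sum_j|\beta v|^j|\mathrm{He}_j(x)|/j!\le\exp(|\beta v||x|+\beta^2v^2/2)$, so
$$
|A(y)|\le\exp(Kk+K\sqrt k\,|y|),\qquad y\in\mathbb C. \tag{12}
$$
For the last assertion of the lemma, use instead the constant $A=p(0)^{-1}\int_0^\infty p$. Since $\int|v|^jp(v)\,dv\le K^j\sqrt{j!}$, (10) bounds the left side of (11) by $K\sum_{j\ge1}(j+2)(K|\beta|)^j$. This is at most a constant times $|\beta|$ when $|\beta|$ is small.

*Step 2: an even extension.* Define the polynomials
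$$
B(y)=-1-A(y)\,(\partial_2\log q)(y,y-\delta),\qquad P_0(e)=-A(e_1)+(e_1-e_2-\delta)B(e_1).
$$
On the line $e=(y,y-\delta)$ we have $P_0q=-A\bar q$ and $\partial_2(P_0q)=\bar q$. Differentiating along the line gives
$$
-\nabla(P_0q)(y,y-\delta)=\big((A\bar q)'+\bar q,\,-\bar q\big). \tag{13}
$$
The cubic $\chi(x)=\frac12+\frac34(x/\delta)-\frac14(x/\delta)^3$ has $\chi(\delta)=1$, $\chi(-\delta)=0$ and $\chi'(\pm\delta)=0$. Hence
$$
P(e)=\chi(e_1-e_2)P_0(e)+\chi(e_2-e_1)P_0(-e)
$$
is even, and has the same value and gradient as $P_0$ on the line. Its degree is at most $N+5$, and therefore at most $N+4$ by parity.

Set $\psi=\partial_1\partial_2(Pq)$. Then $\int\psi=0$, and $\psi/q$ is even of degree at most $2k$. By (6), (9) and (13), $\mathcal O(\partial_1q-\psi)=((f-A\bar q)',0)$, which was bounded in Step 1. Lastly, (12) and Cauchy's inequality give $|\psi(e)/q(e)|\le\exp(Kk+K\sqrt k\|e\|)$. It follows that $\|\psi\|_q\le e^{Kk}$. ∎

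**Lemma 5.** *Let $\psi$ be as in Lemma 4. There is a polynomial $w_t$ on $[-1,1]^3$, continuous in $t$, such that*
$$
\int w_t(t')\,dt'=0,\qquad\sup\big(|w_t|+\|\nabla w_t\|\big)\le(K/\zeta)^k,\qquad\Big\|\psi-\int w_t(t')q_{t'}\,dt'\Big\|_{q_t}\le(K\zeta)^k.
$$

*Proof.* The Laplace transform $\int e^{\lambda^\top e}\psi(e)\,de$ equals $S(\lambda)\exp(\lambda^\top\Sigma_t\lambda/2)$. Here $S$ is an even polynomial of degree at most $2k$ with $S(0)=0$. By Cauchy–Schwarz, $|S(\lambda)|\le\|\psi\|_{q_t}\exp(K\|\lambda\|^2)$ on $\mathbb C^2$. Cauchy's inequality with radius $\sqrt j$ then bounds the coefficients of degree $2j$ by $\|\psi\|_{q_t}(K/j)^j$.

Each monomial of degree $2j$ is a product of $j$ factors from $\lambda_1^2,\lambda_1\lambda_2,\lambda_2^2$. Differentiating $q_t$ in $t_1,t_2,t_3$ multiplies its Laplace transform by $\zeta\lambda_1^2/2$, $\zeta\lambda_1\lambda_2$ and $\zeta\lambda_2^2/2$, respectively. Since $\gamma!\le j^j$ for a multi-index with $|\gamma|=j$, we obtain
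$$
\psi=\sum_{1\le|\gamma|\le k}c_\gamma\,\zeta^{-|\gamma|}\,\frac{\partial_t^\gamma q_t}{\gamma!},\qquad|c_\gamma|\le e^{Kk}.
$$

Let $\Pi(t,t')$ be the reproducing kernel of the polynomials of total degree at most $2k$ in $L^2(dt)$, and put
$$
w_t(t')=\sum_{1\le|\gamma|\le k}c_\gamma\,\zeta^{-|\gamma|}\,\frac{\partial_t^\gamma\Pi(t,t')}{\gamma!}.
$$
The Legendre bound gives $|\Pi|\le e^{Kk}$ when all coordinates are complex numbers of modulus at most 2. Cauchy's inequality then gives the bounds on $w_t$ and $\nabla w_t$. By the reproducing property, $w_t$ integrates to zero. For the same reason, its integral against the Taylor polynomial of degree $2k$ of $t'\mapsto q_{t'}$ at $t$ equals $\psi$.

It remains to bound the Taylor remainder. For complex symmetric $\Sigma$ in a sufficiently small fixed ball around $\Sigma_t$, the Gaussian formula is analytic in $\Sigma$ and has norm $\|\cdot\|_{q_t}$ at most $K$. Since $\|\Sigma_{t'}-\Sigma_t\|\le K\zeta$, the remainder has norm at most $(K\zeta)^{2k+1}$. Multiplying by $\sup|w_t|$ proves the last claim. ∎

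The final lemma turns mixtures into covariance functions. We write $z$ for the treatment coordinate of $u$.

**Lemma 6.** *Let $\zeta\le\zeta_n$ and $|\alpha|\le n^{-1/4}$. Let $\varpi(\cdot,z)$ be densities with respect to $dt$ that take values in $[1/2,3/2]$ and are 1-Lipschitz in $(t,z)$. Put $r=n^{-2/d}/\log n$. For large $n$ there is a random function $t(u)$ with the following properties.*

*(i) For every realization, the means $(\mu_0+\alpha z,\mu_0+\delta)$ and the covariance function $\Sigma_{t(u)}$ define a law in $\mathcal P_0(s,\eta)$.*

*(ii) Each $t(u)$ has density $\varpi(\cdot,z)$. Values at points whose continuous parts are pairwise more than $3r$ apart in the maximum norm are independent.*

*(iii) Averaged over $t(\cdot)$, the law of the sample is within total variation distance $M/\log n$ of the law in which $t$ is drawn independently for each individual from $\varpi(\cdot,Z_i)$.*

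*Proof.* Let $\kappa$ be a Lipschitz function on $\mathbb R^d$ that equals 1 on $[0,1]^d$ and vanishes outside $[-1,2]^d$. For independent uniform vectors $N_j$ on $[0,1]^3$, put
$$
S(x)=\sum_{j\in\mathbb Z^d}\kappa(x/r-j)N_j.
$$
At each $x$ some coefficient equals 1, so $S(x)$ is uniform modulo $\mathbb Z^3$. Applying $2\operatorname{dist}(\cdot,\mathbb Z)$ to each coordinate gives a field $\tilde S(x)$ that is uniform on $[0,1]^3$ at each point and is $(M/r)$-Lipschitz.

Let $Q_z$ map the uniform law on $[0,1]^3$ to $\varpi(\cdot,z)\,dt$ through successive conditional quantile functions. The conditional densities are bounded away from zero and Lipschitz in all variables. Hence $Q$ is jointly Lipschitz in $z$ and its argument, with an absolute constant. Define $t(u)=Q_z(\tilde S(x))$, where $x$ is the continuous part of $u$. Points more than $3r$ apart use disjoint sets of the $N_j$, which proves (ii).

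If $\zeta\le\eta/10$, the covariance function has oscillation at most $\eta$. Otherwise $\zeta\le n^{-2s/d}(\log n)^{-2}$, and its Hölder constant is at most $M\zeta r^{-s}\le M/\log n$. The Hölder constant of $\alpha z$ also tends to zero, and all parameter values stay near the chosen interior point of $\Theta$. This proves (i).

By (A1), the probability that two sample points have continuous parts within $3r$ is at most $Mn^2r^d\le M/\log n$. Outside that event, the two conditional laws given $U_1,\dots,U_n$ coincide by (ii). This proves (iii). ∎

## Appendix B: Proofs of theorems

### Proof of Theorem 1

There are at most $Mn^{1/4}$ cells. Call a cell heavy if its probability is at least $n^{-7/8}$. The other cells have total probability at most $Mn^{-5/8}$.

By Chernoff's bound, every heavy cell contains at least $n^{1/8}/5$ first-step observations, with probability tending to one. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation above $\epsilon$ from $N$ observations by $2e^{-2N\epsilon^2}$. Apply it with censored observations placed at $+\infty$. It shows that, on an event $\mathcal E_n$ whose probability tends to one uniformly, the empirical sub-distribution function of every heavy cell is within $n^{-1/20}$ of its expectation.

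This expectation is an average of $F_{\xi(u)}$ over the cell, and $\vartheta\mapsto F_\xi$ is Lipschitz on $\Theta$ in the supremum norm. By (A3) and Lemma 3, for large $n$, on $\mathcal E_n$ and for $u$ in a heavy cell,
$$
\|\hat\xi(u)-\xi(u)\|\le K\zeta,\qquad\zeta=\max\{\eta,\,n^{-s/(20d)}\}.
$$
We have $\log n/\log(1/\zeta)\le20k_n\le k/2$. For small $\eta_0$ and large $n$, Lemma 2 therefore bounds the conditional bias of $T^*$ in heavy cells by $(K\zeta)^k\le\zeta^{k/2}\le1/n$. In every cell, its conditional second moment is at most $e^{Kk}$.

Condition on a first-step sample in $\mathcal E_n$. By (2), and because $\|\theta\|\le M$,
$$
\big\|\mathbb E[W(T^*-R^\top\theta)]\big\|\le M(n^{-1}+e^{Kk}n^{-5/8}),\qquad\mathbb E\|W(T^*-R^\top\theta)\|^2\le Me^{Kk}. \tag{14}
$$
The sample mean of $WR^\top$ converges in probability to $\Gamma$. Chebyshev's inequality and $k\le41k_n$ give the first claim.

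If $\eta=0$, then $k$ is fixed. Let $T^\circ=T_k(\xi(U))$, which has conditional mean $\mu_T(U)$ by Lemma 2. The solution of (3) is continuous in $(a,b)$. Thus $T_k(\xi)$ is uniformly bounded, and almost surely continuous in $\xi$ at $\xi(U)$. By dominated convergence, the conditional second moment of $T^*-T^\circ$ tends to zero on $\mathcal E_n$. By (14), the conditional mean of $W(T^*-T^\circ)$ is $o(n^{-1/2})$. Replacing $T^*$ by $T^\circ$ therefore changes $\hat\theta$ by $o_{\mathbb P}(n^{-1/2})$, and the central limit theorem gives the second claim. ∎

### Proof of Theorem 2

Take $\zeta=\zeta_n$ and $k=\lfloor\log n/\{5\log(1/\zeta)\}\rfloor$. For large $n$ we have $\log n/\log(1/\zeta)\ge k_n/3$, so $k\ge k_n/15-1$.

Suppose first that $k\ge3$, and put $w=\int w_t\,dt$ with $w_t$ from Lemma 5. For $h>0$, consider two priors from Lemma 6:
$$
H_0:\ \alpha_T=-h,\quad\varpi=1;\qquad\qquad H_1:\ \alpha_T=0,\quad\varpi(t,z)=1+hz\,w(t).
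$$
In the independent models of Lemma 6(iii), the conditional densities of one observation are
$$
f^{(0)}=\mathcal O\!\int q_t(e_1+hz,e_2)\,dt,\qquad f^{(1)}=\mathcal O\!\int\{1+hz\,w(t)\}q_t\,dt.
$$
By Taylor's formula, $\|q_t(e_1+hz,e_2)-q_t-hz\,\partial_1q_t\|_{q_t}\le Mh^2$. If $\varpi\ge1/2$, then $f^{(1)}\ge\frac12\int\mathcal Oq_t\,dt$. Thus (7) gives
$$
\|f^{(0)}-f^{(1)}\|_{f^{(1)}}\le M(h\varepsilon+h^2),\qquad\varepsilon=\sup_t\Big\|\mathcal O\Big(\partial_1q_t-\int w_t(t')q_{t'}\,dt'\Big)\Big\|_{\mathcal Oq_t}. \tag{15}
$$
By Lemmas 4 and 5, $\varepsilon\le Ke^{-c_1k}$ for some $c_1>0$ depending only on $\Theta$.

Set $h=e^{c_1k}/(M_1\sqrt n)$ with $M_1\geq1$. For small $\zeta$, the choice of $k$ gives $(K/\zeta)^k\le n^{1/4}$ and $e^{c_1k}\le n^{1/10}$. Consequently
$$
h\le n^{-2/5},\qquad h\sup(|w|+\|\nabla w\|)\le n^{-3/20}.
$$
The conditions of Lemma 6 thus hold for large $n$.

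If $M_1$ is large, (15) bounds the chi-squared divergence for one observation by $1/(4n)$. The Kullback–Leibler divergence between the two product laws is then at most $1/4$. By Pinsker's inequality and Lemma 6(iii), the sample laws under $H_0$ and $H_1$ are at total variation distance at most $1/2$.

An estimator with error below $h/2$, with probability at least $9/10$ under every law, would force this distance to be at least $4/5$. Hence $\mathcal R_n\ge h/2$, which is the claim.

If $k<3$, then $k_n\le45$. The same argument with $w_t=0$, $\varepsilon\le K$ and $h=1/(M_1\sqrt n)$ proves the claim in this case. ∎

### Proof of Theorem 3

*Part (a).* Take $\zeta=\zeta_n$. We construct two mixtures with the same observed law and different correlations.

Let $(\tau_0,\beta_0,\omega_0)$ be the coordinates (8) of $\Sigma_0$, and put $\Lambda(\tau)=\tau^{1/2}e^{-\tau\delta^2/2}$. On the line $e=(y,y-\delta)$ we have $D=-\delta$. By (8), for fixed $(y,\beta,\omega)$ the gradient $\nabla q(y,y-\delta)$ is $\Lambda(\tau)$ times an affine function of $\tau$.

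Let $\kappa\ge0$ be a nonzero smooth function supported in a small fixed interval around zero. With $(\tau,\beta,\omega)$ the coordinates of $\Sigma_t$, define
$$
\nu(t)=\frac{J(\Sigma_t)}{\Lambda(\tau)}\,\kappa''\Big(\frac{\tau-\tau_0}\zeta\Big)\kappa\Big(\frac{\beta-\beta_0}\zeta\Big)\kappa\Big(\frac{\omega-\omega_0}\zeta\Big),
$$
where $J$ is the absolute Jacobian determinant of $\Sigma\mapsto(\tau,\beta,\omega)$. The function $\nu$ is supported in the interior of the cube. Its derivatives up to order two are bounded uniformly in $\zeta$.

Put $\Psi=\int q_t\nu(t)\,dt$. Since $\kappa''$ is orthogonal to affine functions, changing variables and integrating first in $\tau$ gives $\nabla\Psi(y,y-\delta)=0$ for all $y$. The same change of variables and two integrations by parts give
$$
\int\nu\,dt=\frac{\zeta^2}8\Big(\int\kappa\Big)^2\int\kappa(x)\,(1/\Lambda)''(\tau_0+\zeta x)\,dx\ge c\zeta^2.
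$$
The inequality holds because $\{\log(1/\Lambda)\}''=1/(2\tau^2)>0$.

Let $w=-c_2\,\partial\nu/\partial t_2$, with $c_2>0$ so small that $\varpi=1+w$ satisfies the conditions of Lemma 6. The identity $\partial q_t/\partial t_2=\zeta\,\partial_1\partial_2q_t$ (Plackett, 1954) gives
$$
\int w(t)q_t\,dt=c_2\zeta\,\partial_1\partial_2\Psi.
$$
By (6), $\mathcal O$ maps this function to zero. The mixing densities $1$ and $1+w$ therefore give exactly the same observed law. By Lemma 6 with $\alpha=0$, the sample laws under the two corresponding priors are at total variation distance $o(1)$.

Integration by parts gives $\int t_1w\,dt=\int t_3w\,dt=0$ and $\int t_2w\,dt=c_2\int\nu\,dt\ge c\zeta^2$. The prior means of the matrix $\int\Sigma_{t(u)}\,dG(u)$ thus have equal diagonals, while their off-diagonal entries differ by at least $c\zeta^3$. By Lemma 6(ii) and (A1), each entry has prior variance at most $M\zeta^2r^d\le M\zeta^2n^{-2}$. This is $o(\zeta^6)$ because $\zeta\ge n^{-1/6}$.

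The parameter $\bar\rho$ is the correlation of this matrix. Under the two priors it therefore concentrates, up to $o(\zeta^3)$, at two values at least $c\zeta^3$ apart. The testing argument in the proof of Theorem 2 now gives (a).

*Part (b).* Choose the interior point of Section A.2 so that $\pi=0$. We can keep $\delta\neq0$, since $\pi$ does not involve the means. Then $|\beta|\le K\zeta$ on the whole cube.

Take $\zeta=\min\{\zeta_n,n^{-1/8}\}$ and $k=3$. The last assertion of Lemma 4 and Lemma 5 give
$$
\varepsilon\le K\zeta,\qquad\sup(|w|+\|\nabla w\|)\le K\zeta^{-3}
$$
in the proof of Theorem 2. Set $h=\zeta^3/M_1$. For large $M_1$ the conditions of Lemma 6 hold, and (15) becomes
$$
\|f^{(0)}-f^{(1)}\|_{f^{(1)}}\le\frac{M\zeta^4}{M_1}\le\frac1{2\sqrt n}.
$$
As before, $\mathcal R_n\ge h/2$, which proves (b). ∎
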